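# Universal Soft Partitions for Localized Multiple Kernel Learning—A Two-Thirds Law for Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex localized multiple kernel learning fixes its clusters before seeing the labels, whereas the non-convex variant learns a softmax partition. We ask how many precomputed clusters are needed to imitate every softmax partition with $l$ cells and slopes of norm at most $\tau$. For gating features with a log-concave density on the unit ball of any dimension, one soft partition with $\exp(O(\min\{(\tau^2\log l)^{1/3},\tau\}))$ clusters achieves any fixed accuracy. For large $\tau$, $l\ge\tau$ and small constant mean-square error, this exponent is optimal up to a constant factor. Hard partitions can require $\exp(\Omega(\tau^2))$ clusters. The general construction uses optimal transport maps of the input distribution and is not claimed to be efficient. For known Gaussian mixtures it is explicit. If continuous LWE is exponentially hard and $\tau\le l\le\mathrm{poly}(\tau)$, the resulting runtime is optimal among all agnostic learners up to a factor $O((\log\tau)^{1/3})$ in the exponent.

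**Keywords**: Multiple kernel learning, Mixtures of experts, Log-concave measures, Optimal transport

## 1 Introduction

Localized multiple kernel learning (MKL) lets the kernel weights vary across regions of the input space. There are two main ways to choose the regions. Gönen and Alpaydin [11] learn a softmax gate together with the predictors, which is a non-convex problem. Lei, Binder, Dogan and Kloft [16] first compute a soft partition without labels and then solve a convex problem, called CLMKL. They close by asking how to construct partitions that capture where each feature matters.

The difficulty is that the labels decide where a kernel is useful, and these regions need not be clusters of the inputs. A partition computed without labels must therefore serve every gate that the non-convex method might choose. We call such a partition *universal*. Its number of clusters measures the price of the convex approach.

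This paper determines that price for log-concave gating features in the unit ball. For gates with $l$ cells and slopes of norm at most $\tau$, put

$$\chi=\chi(\tau,l):=\min\big\{(\tau^2\log l)^{1/3},\ \tau\big\}.$$

At fixed accuracy, we prove the following.

- Every such distribution has a universal soft partition with $e^{O(\chi)}$ clusters, whatever the dimension (Theorem 3). For convex Lipschitz losses, CLMKL over it competes with the best gated combination of bounded local models, with no model assumed for the labels (Theorem 5).
- For large $\tau$ and $l\ge\tau$, the uniform distribution on a ball requires $e^{\Omega(\chi)}$ clusters at small constant mean-square error (Theorem 6). Hard partitions can require $e^{\Omega(\tau^2)}$ clusters (Proposition 7).
- For known Gaussian mixtures the partition is explicit (Theorem 4). If continuous LWE is exponentially hard, then already for one Gaussian and $l=O(\tau^{1/3})$, every agnostic learner needs time $\exp(\Omega(\tau^{2/3}))$ (Theorem 8).

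For a general log-concave distribution we prove that the partition exists, but we do not know how to compute it efficiently.

The exponent comes from a balance. Splitting the distribution into pieces of variance $1/t$ in every direction costs $e^{O(t)}$ clusters. After transporting a piece to Gaussian space, a Lipschitz estimate bounds the polynomial degree needed for the gate by $\tau^2/t$. Balancing these two costs gives $e^{O(\tau)}$. Our main observation is that the mean slope of the gate and the optimal transport map are both gradients of convex functions. This lowers the degree to $\tau\sqrt{(\log l)/t}$, and the balance moves to $t=(\tau^2\log l)^{1/3}$.

### 1.1 Related Work

Lei et al. study convex localized MKL with hard [17] and soft [16] clusters. Their bounds compare with the best model over the given partition. Moeller et al. [20] unify several gating schemes, and Oiwa and Fujimaki [23] select from given candidate partitions by convex regularization. For softmax mixtures of experts, Nguyen et al. [22] give estimation rates, and Candocia et al. [5] prove convergence of population gradient EM for well-separated gates. Coresets [18] and low-rank approximations [28] for attention compress one given gate. Our partition must serve all gates at once.

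For two cells, Shalev-Shwartz et al. [24] obtain a convex method of complexity $\exp(\tilde O(\tau))$ under any distribution on the ball. Polynomial regression handles Gaussian inputs [12, 14]. Combined with the Lipschitz constant of a gate, it gives $e^{O(\tau)}$. Results for log-concave inputs [12, 13] and for multi-index models [7] are aimed at few relevant directions. We know of no earlier bound that is subexponential in $\tau$ for polynomially many cells.

The upper bound builds on Caffarelli's contraction theorem [4] and on Eldan's stochastic localization [9] in its Gaussian channel form [8]. Milman [19] uses contractions to compare spectra, and Kolesnikov [15] studies the metric given by the Hessian of a transport potential. Counting eigenvalues through hypercontractivity follows ideas in [1, 6, 19]. The lower bound uses a standard averaging argument for linear widths (cf. [2]). The reduction from continuous LWE [3] through a cosine is due to Song et al. [27]. The main new ingredients are the energy bound in Lemma A.2, its use across scales in Lemma A.4, and the extremal gate in Section A.5.

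## 2 Universal Soft Partitions

### 2.1 Problem setting and notation

Each input $x$ has gating features $z=z(x)\in\mathbb R^d$, whose law is $P$. Throughout, $\tau\ge1$, $l\ge2$ and $\varepsilon\in(0,1]$. The class $\mathcal C(\tau,l)$ consists of the gates with at most $l$ cells of the form

$$c_j(z)=\frac{\exp(\langle\theta_j,z\rangle+b_j)}{\sum_{j'}\exp(\langle\theta_{j'},z\rangle+b_{j'})},\qquad\|\theta_j\|\le\tau,\quad b_j\in\mathbb R .$$

It contains the likelihood functions $c_j\propto\exp(-\frac\tau2\|z-\mu_j\|^2)$ with centers in the unit ball.

There are $M$ base kernels with feature maps $\phi=(\phi_1,\dots,\phi_M)$ and $k_m(x,x)\le1$. For $p\ge1$, let $\|w\|_{(p)}$ be the $\ell_{2p/(p+1)}$-norm of $(\|w^{(m)}\|)_{m\le M}$. The benchmark is the non-convex class

$$\mathcal G=\Big\{x\mapsto\sum_jc_j(z)\langle w_j,\phi(x)\rangle:\ c\in\mathcal C(\tau,l),\ \|w_j\|_{(p)}\le B,\ \sup_x|\langle w_j,\phi(x)\rangle|\le1\Big\}.$$

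A *soft partition* is a measurable map $a=(a_1,\dots,a_L)$ from $\mathbb R^d$ to the probability simplex. We use the constrained form of the method of [16].

**Problem 1 (CLMKL over a Given Partition).** Given a soft partition $a$, a convex loss $\ell$ and $D>0$, solve

$$\min_W\ \frac1n\sum_{r=1}^n\ell\Big(\sum_{i=1}^La_i(z_r)\langle W_i,\phi(x_r)\rangle,\ y_r\Big)\qquad\text{s.t.}\quad\sum_{i=1}^L\|W_i\|_{(p)}^2\le D .$$

### 2.2 Existence of small universal partitions

**Definition 2 (Universal Partition).** A soft partition $a$ is *$\varepsilon$-universal* for $(P,\tau,l)$ if the following hold for every $c\in\mathcal C(\tau,l)$.

- **(U1)** For all $v_j$ in the unit ball of a Hilbert space, there are vectors $W_i$ with $\mathbb E_P\|\sum_jc_jv_j-\sum_ia_iW_i\|^2\le\varepsilon^2$.
- **(U2)** There is a real matrix $\Lambda$ with $\mathbb E_P\|c-\Lambda a\|_1\le\varepsilon$ and $\sum_i(\sum_j|\Lambda_{ji}|)^2\le21L^3/\varepsilon^4$.

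Property (U1) controls squared error. Property (U2) preserves the mild dependence of MKL on the number of kernels.

For $\kappa\ge0$, call a law *$\kappa$-log-concave* if it has a density $e^{-U}$ such that $U+\frac\kappa2\|\cdot\|^2$ is convex, with the value $+\infty$ allowed. The case $\kappa=0$ is ordinary log-concavity.

**Theorem 3 (Universal Soft Partitions).** Let $P$ be a mixture of $J$ laws, each $\kappa$-log-concave and supported in the unit ball of $\mathbb R^d$. Then there is an $\varepsilon$-universal partition for $(P,\tau,l)$ with

$$L\le J\exp\big(C\chi\,\varepsilon^{-4/3}+20\kappa\big)$$

clusters, where $C$ is an absolute constant.

The proof is given in Supplemental Material A.1 and A.2.

## 3 Constructing the Partition

We describe the construction for one mixture component. For a mixture, the partition of each component is multiplied by the posterior probability of that component.

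### 3.1 Log-concave inputs

The basic step resamples a point inside a random soft cluster. Fix $t>0$ and $\delta\in(0,\infty]$, and put $\lambda=t+\kappa$. Draw $Y=\sqrt\lambda Z+G$, where $Z\sim P$ and $G$ is an independent standard Gaussian vector. Let $Q_y$ be the law of $Z$ given $Y=y$. Let $T_y$ be the optimal transport (Brenier) map from the standard Gaussian to $Q_y$.

Independently of $Y$, draw standard Gaussian vectors $G_1,G_2$ with correlation $e^{-\delta}$. The points $Z_1=T_Y(G_1)$ and $Z_2=T_Y(G_2)$ both have law $P$. Define an operator on $L^2(P)$ by

$$\langle f,R_{t,\delta}h\rangle=\mathbb E f(Z_1)h(Z_2).\tag{1}$$

**Algorithm 1: Spectral construction of a universal partition.**

1. Put $\eta=\varepsilon/3$. Let $K=2^I$ be the least power of two with $K\ge\chi(10/\eta)^{4/3}$.
2. For $0\le i\le I$ let $R_i=R_{t_i,\delta_i}$. Here $t_i=16^iK$, $\delta_i=2^i/K$ for $i<I$, and $\delta_I=\infty$.
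3. Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of the spectral subspace of $S=R_0R_1\cdots R_IR_I\cdots R_1R_0$ for the interval $[\frac12,1]$.
4. Put $\Omega=\{\sum_\mu\psi_\mu^2\le N/\eta^2\}$, $e_0=1$ and $e_\mu=\eta N^{-1/2}\psi_\mu\mathbf 1_\Omega$.
5. Return the $L=2(N+1)^2$ functions $a^\pm_{\mu\nu}=(1\pm e_\mu e_\nu)/L$, where $0\le\mu,\nu\le N$.

These clusters overlap heavily, and a gate is recovered from differences of their memberships.

### 3.2 Gaussian inputs

For Gaussian components, lines 2 and 3 can be replaced by listing Hermite polynomials.

**Theorem 4 (Explicit Partitions).** Let $P$ be a known mixture of $J$ nondegenerate Gaussians, each with covariance of trace at most $1$. Then there is an $\varepsilon$-universal partition with $L\le J\exp(C\chi\varepsilon^{-4/3})$ clusters. It can be constructed and evaluated with $\mathrm{poly}(d,L)$ real operations.

The proof is given in Supplemental Material A.3.

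## 4 Generalization Error Bounds

Write $\mathcal E(f)=\mathbb E\,\ell(f(x),y)$ and $\gamma_p(M)=\inf_{2\le r\le2p/(p-1)}rM^{2/r}$.

**Theorem 5 (Competing with the Best Learned Partition).** Let $\ell$ be convex and $1$-Lipschitz in its first argument, with $\mathbb E|\ell(0,y)|<\infty$. Let $a$ be $\varepsilon$-universal for $(P,\tau,l)$. Let $\hat f$ solve Problem 1 on $n$ i.i.d. examples, with $D=21B^2L^3/\varepsilon^4$. Then

$$\mathbb E\,\mathcal E(\hat f)\le\inf_{f\in\mathcal G}\mathcal E(f)+\varepsilon+\frac{10B}{\varepsilon^2}\sqrt{\frac{L^3\gamma_p(M)}n}.$$

The proof is given in Supplemental Material A.4. The distributional assumptions of Theorems 3 and 4 concern only the gating features. For $p=1$ we have $\gamma_1(M)\le2e\max\{1,\log M\}$, so the sample size is logarithmic in the number of kernels.

In the setting of Theorem 4, both steps are computable. For fixed $\varepsilon$, building the partition and solving Problem 1 to accuracy $\varepsilon$ take time $\mathrm{poly}(d,J,M,B)\,e^{O(\chi)}$.

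## 5 Lower Bounds

A *sign mixture* is a function $\sum_jc_jv_j$ with $v_j\in\{\pm1\}$. It is a gated model with a single, constant base kernel. For that kernel, every CLMKL predictor lies in the span of $a_1,\dots,a_L$. The results of this section are proved in Supplemental Material A.5–A.7.

### 5.1 The number of clusters

**Theorem 6 (Optimality of the Exponent).** There are absolute constants $c_0,\varepsilon_0,\tau_0>0$ with the following property. For all $\tau\ge\tau_0$ and $l\ge\tau$, there is a dimension $d\le\tau$ such that, for $P$ uniform on the unit ball of $\mathbb R^d$, every subspace of $L^2(P)$ of dimension at most $e^{c_0\chi}$ is at distance more than $\varepsilon_0$ from some sign mixture with a gate in $\mathcal C(\tau,l)$.

Let $L^*$ be the least size of an $\varepsilon$-universal partition, maximized over all dimensions and all log-concave densities on the unit ball. For fixed $\varepsilon\le\varepsilon_0$ and $l\ge\tau\ge\tau_0$, Theorems 3 and 6 give

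$$\log L^*=\Theta\big(\min\{(\tau^2\log l)^{1/3},\tau\}\big).$$

### 5.2 Hard and distribution-free partitions

The exponent rises to essentially $\tau^2$ if the partition must be hard, or if it must serve every input distribution.

**Proposition 7 (Two More Expensive Alternatives).**

(a) Let $d=\lfloor\tau^2\rfloor$ and let $P$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. A $\{0,1\}$-valued partition that satisfies (U1) with $l=2$ and $\varepsilon=1/3$ has $L\ge e^{d/16}$.

(b) For every $\delta>0$ there is $C_\delta$ such that the following holds for all $\tau\ge C_\delta$ and $l\ge\tau^{C_\delta}$, in a suitable dimension. A single soft partition that satisfies (U1) with $\varepsilon=1/10$ for every law on the unit ball has $L\ge\exp(\tau^{2-\delta})$.

### 5.3 Runtime of arbitrary learners

Consider samples $(g,\zeta)$ with $g\sim N(0,I_d)$. The *continuous LWE* problem is to distinguish the following two cases.

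- $\zeta$ is uniform modulo $2\pi$ and independent of $g$.
- $\zeta=\sqrt{8\pi d}\,\langle w,g\rangle+e \pmod{2\pi}$, for a hidden uniformly random unit vector $w$ and independent noise $e\sim N(0,10^{-4})$.

Bruna et al. [3] give a polynomial-time quantum reduction from worst-case lattice problems to this problem. That it requires time $2^{\Omega(d)}$ is an assumption.

**Theorem 8 (Conditional Runtime Bound).** There is an absolute constant $C$ such that the following holds for $\tau=Cd^{3/2}$, $l\ge C\sqrt d$ and $P=N(0,I_d/d)$. Suppose that, for arbitrary labels in $[-1,1]$, an algorithm returns with probability at least $2/3$ a predictor whose absolute-loss risk is within $1/5$ of the best $\sum_jc_jv_j$ with $c\in\mathcal C(\tau,l)$ and $|v_j|\le1$. If training and prediction take time $T$, then continuous LWE is solved with advantage at least $1/2$ in time $O(T+d)$.

Under the assumption, $T\ge\exp(\Omega(\tau^{2/3}))$. For polynomially many cells, the convex method takes time $\exp(O(\tau^{2/3}(\log\tau)^{1/3}))$ on the same problem.

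## 6 Conclusions

For log-concave gating features in the unit ball, one partition chosen without labels can replace every learned softmax gate. For $l\ge\tau$ and small fixed error, the worst-case number of clusters is $e^{\Theta(\chi)}$. For Gaussian inputs and polynomially many cells, learning the gate directly cannot be much faster in the worst case, provided continuous LWE is exponentially hard.

We leave open whether such a partition can be computed efficiently from samples of an unknown log-concave law. We also leave open the optimal size of a partition adapted to an arbitrary known distribution, and the optimal dependence on $\varepsilon$.

# Supplemental Material

## A Lemmata and Proofs

### A.1 From Subspaces to Partitions

For a gate $c$, write $s=(\sqrt{c_j})_j$, so that $\|s(z)\|=1$. Call a function $u$ *admissible* if, for some $c\in\mathcal C(\tau,l)$, either $u=s$ or $u=\frac12\sum_jc_jv_j$ with $\|v_j\|\le1$. Since $\|c(z)-c(z')\|_1\le2\|s(z)-s(z')\|$, in both cases

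$$\|u(z)-u(z')\|\le\|s(z)-s(z')\|.\tag{2}$$

Operators act on vector-valued functions coordinatewise. A subspace $V\subset L^2(P)$ with orthogonal projection $\Pi$ is *$\eta$-accurate* if $\|u-\Pi u\|_{L^2}\le\eta$ for all admissible $u$.

**Lemma A.1.** Let $\eta=\varepsilon/3$, and let $V$ be $\eta$-accurate with orthonormal basis $\psi=(\psi_1,\dots,\psi_N)$. Then lines 4 and 5 of Algorithm 1 give an $\varepsilon$-universal partition. Moreover, if each component $P_\iota$ of a finite mixture has an $\varepsilon$-universal partition with $L_\iota$ clusters, then the mixture has one with $\sum_\iota L_\iota$ clusters.

*Proof.* Since $|e_\mu|\le1$, the functions $a^\pm_{\mu\nu}$ are nonnegative and sum to one. Their span contains $e_\mu e_\nu=\frac L2(a^+_{\mu\nu}-a^-_{\mu\nu})$. Markov's inequality gives $P(\Omega^c)\le\eta^2$.

For $h=\sum_jc_jv_j$, the function $\mathbf 1_\Omega\Pi h$ is a combination of the products $e_0e_\mu$. Its mean squared error is at most $4\eta^2+\eta^2\le\varepsilon^2$. This proves (U1).

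Next write $\Pi s=A\psi$, where $A$ has Frobenius norm at most $1$. Put $\tilde c_j=\mathbf 1_\Omega(A\psi)_j^2$. By Cauchy–Schwarz,

$$\mathbb E\|c-\tilde c\|_1\le\|s-\Pi s\|_{L^2}\|s+\Pi s\|_{L^2}+P(\Omega^c)\le2\eta+\eta^2\le\varepsilon .$$

We have $\tilde c=\Lambda a$, where the coefficient of $a^\pm_{\mu\nu}$ in $\tilde c_j$ is $\pm\frac{NL}{2\eta^2}A_{j\mu}A_{j\nu}$ for $\mu,\nu\ge1$, and zero otherwise. Since $\sum_j|A_{j\mu}A_{j\nu}|\le\|A_{\cdot\mu}\|\|A_{\cdot\nu}\|$,

$$\sum_i\Big(\sum_j|\Lambda_{ji}|\Big)^2\le\frac{N^2L^2}{2\eta^4}\le\frac{21L^3}{\varepsilon^4}.$$

This proves (U2).

Finally, let $P=\sum_\iota\pi_\iota P_\iota$ and $\beta_\iota=\pi_\iota\,dP_\iota/dP$. Use the clusters $\beta_\iota a_i^{(\iota)}$. If $h_\iota$ approximates $h$ under $P_\iota$, then for $r\in\{1,2\}$ and any norm, convexity gives

$$\mathbb E_P\Big\|h-\sum_\iota\beta_\iota h_\iota\Big\|^r\le\sum_\iota\pi_\iota\mathbb E_{P_\iota}\|h-h_\iota\|^r .$$

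The coefficient bound follows from $\sum_\iota L_\iota^3\le(\sum_\iota L_\iota)^3$. ∎

### A.2 Proof of Theorem 3

We use two published theorems.

- **Contraction** (Caffarelli [4]; see [10] for nonsmooth potentials). Let $Q$ have a compactly supported density $e^{-U}$ with $U-\frac t2\|\cdot\|^2$ convex. Then the Brenier map from the standard Gaussian to $Q$, which is the gradient of a convex function, is $t^{-1/2}$-Lipschitz.
- **Hypercontractivity** (Nelson [21]). The Gaussian noise operator with correlation $e^{-\delta}$ is a contraction from $L^q$ to $L^r$ whenever $1<q\le r$ and $r-1\le e^{2\delta}(q-1)$.

**Lemma A.2 (Energy of a Transported Gate).** Let $t\ge\chi$, and let $T$ be a $t^{-1/2}$-Lipschitz gradient of a convex function. For every gate in $\mathcal C(\tau,l)$,

$$\mathbb E\sum_j\|\nabla(s_j\circ T)(G)\|^2\le\frac14\min\Big\{\tau\sqrt{\frac{2\log l}t},\ \frac{\tau^2}t\Big\}\le\frac{\chi^{3/2}}{2\sqrt t}.$$

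*Proof.* Let $F(z)=\log\sum_j\exp(\langle\theta_j,z\rangle+b_j)$. Then $\nabla F=\sum_jc_j\theta_j$, and $H=\nabla^2F$ is the covariance matrix of $\theta_j$ under the weights $c_j$. From $\nabla s_j=\frac12s_j(\theta_j-\nabla F)$ we get

$$\sum_j\nabla s_j\nabla s_j^\top=\tfrac14H,\qquad H\succeq0,\qquad\operatorname{tr}H\le\tau^2.\tag{3}$$

Almost everywhere, the Jacobian $T'$ is symmetric and satisfies $0\preceq T'\preceq t^{-1/2}I_d$. The quantity to be bounded equals $\frac14\mathbb E\operatorname{tr}(H(T)T'^2)$, so it is at most $\tau^2/(4t)$.

We also have $T'^2\preceq t^{-1/2}T'$. Moreover, $\operatorname{tr}(H(T)T')$ is the divergence of the bounded Lipschitz field $\nabla F\circ T$. Gaussian integration by parts therefore gives

$$\mathbb E\operatorname{tr}(H(T)T'^2)\le\frac{\mathbb E\langle G,\nabla F(T(G))\rangle}{\sqrt t}\le\frac{\mathbb E\max_j\langle G,\theta_j\rangle}{\sqrt t}\le\tau\sqrt{\frac{2\log l}t}.$$

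For the last inequality of the lemma, use the first term of the minimum if $\chi^3=\tau^2\log l$. If $\chi=\tau$, use the second term and $t\ge\tau$. ∎

We turn to the operators in (1). The law $Q_y$ has density proportional to $\exp(-U(z)-\frac\lambda2\|z\|^2+\sqrt\lambda\langle y,z\rangle)$, so $T_y$ is $t^{-1/2}$-Lipschitz. By stability of optimal maps [29, Corollary 5.23] and this common Lipschitz bound, $(y,g)\mapsto T_y(g)$ is continuous. Hence (1) is well defined.

The operator $R_{t,\delta}$ is a self-adjoint Markov operator, so it contracts every $L^q(P)$. It is positive semidefinite because the Gaussian noise operator is.

**Lemma A.3 (Stability and Smoothing).** Let $P$ be $\kappa$-log-concave on the unit ball, $t\ge\chi$ and $\lambda=t+\kappa$.

1. For admissible $u$, $\ \|u-R_{t,\delta}u\|_{L^2}^2\le\min\{\delta,1\}\,\chi^{3/2}/(2\sqrt t)$.
2. For $\delta\le1$, $q\ge2$ and $r=2^\delta q$, $\ \|R_{t,\delta}\|_{q\to r}\le\exp(5\lambda(1/q-1/r))$.
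3. For $q\ge2$, $\ \|R_{t,\infty}\|_{q\to\infty}\le\exp(5\lambda/q)$.

*Proof.* Write $R=R_{t,\delta}$. Its spectrum lies in $[0,1]$, so (2) gives

$$\|u-Ru\|_{L^2}^2\le\langle u,u-Ru\rangle=\tfrac12\mathbb E\|u(Z_1)-u(Z_2)\|^2\le\tfrac12\mathbb E\|s(Z_1)-s(Z_2)\|^2 .$$

Condition on $Y$ and expand $s\circ T_Y$ in Hermite polynomials. On the right-hand side, degree $m$ has weight $1-e^{-\delta m}\le\min\{\delta,1\}\,m$. In the energy of Lemma A.2 it has weight $m$. This proves part 1.

Let $\varphi$ be the standard Gaussian density and $p_Y$ the density of $Y$. Put $\rho_y(z)=\varphi(y-\sqrt\lambda z)/p_Y(y)$, which is the density of $Q_y$ with respect to $P$. With $\bar z=\mathbb EZ$, Jensen's inequality gives $p_Y(y)\ge\varphi(y)\exp(\sqrt\lambda\langle y,\bar z\rangle-\lambda/2)$. Hence, for $z,z'$ in the unit ball,

$$\mathbb E\,\rho_Y(z)\rho_Y(z')\le e^{\lambda/2}\int\varphi(y)e^{\sqrt\lambda\langle y,z+z'-\bar z\rangle}dy\le e^{5\lambda}.\tag{4}$$

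The left-hand side of (4) is the kernel of $R_{t,\infty}$ with respect to $P$. Thus $|R_{t,\infty}f|^q\le R_{t,\infty}|f|^q\le e^{5\lambda}\|f\|_q^q$, which is part 3.

For part 2, note that $2^\delta\le1+\delta$ and $q\ge2$ imply $r-1\le(1+2\delta)(q-1)$. Let $r'$ be the exponent conjugate to $r$, and let $f,h\ge0$ satisfy $\|f\|_q=\|h\|_{r'}=1$. Apply Nelson's theorem conditionally on $Y$, and then Hölder's inequality:

$$\mathbb Ef(Z_1)h(Z_2)\le\mathbb E\big[\|f\|_{L^q(Q_Y)}\|h\|_{L^{r'}(Q_Y)}\big]\le\Big(\mathbb E\Big(\int f^q\rho_Y\,dP\Big)^{r/q}\Big)^{1/r}.$$

Since $f^q\,dP$ is a probability measure, Jensen's inequality bounds the inner expectation by $\sup_{\|z\|\le1}\mathbb E\rho_Y(z)^{r/q}$. Now $\mathbb E\rho_Y(z)=1$ and $1\le r/q\le2$. Interpolating between the first moment and the second moment bound (4) gives $\mathbb E\rho_Y(z)^{r/q}\le e^{5\lambda(r/q-1)}$. This proves part 2. ∎

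**Lemma A.4 (The Spectral Subspace).** The subspace in line 3 of Algorithm 1 is $\eta$-accurate, and its dimension satisfies $\log N\le24K+10\kappa$.

*Proof.* The operator $S$ is a positive semidefinite contraction. For admissible $u$, Lemma A.3(1) and the choice of $K$ give

$$\|u-R_iu\|_{L^2}^2\le\frac{2^i}K\cdot\frac{\chi^{3/2}}{2\cdot4^i\sqrt K}\le\frac{2^{-i}\eta^2}{200}.$$

Telescoping over the factors of $S$ yields $\|u-Su\|_{L^2}\le2\sum_i\|u-R_iu\|_{L^2}\le\eta/2$. By the spectral theorem, $\|u-\Pi u\|_{L^2}\le2\|u-Su\|_{L^2}\le\eta$.

Every factor of $S$ contracts every $L^q$. Hence $S$ inherits the smoothing bounds of all the $R_i$ simultaneously. Put $q_i=2\cdot32^i$. For $i<I$, apply Lemma A.3(2) at level $i$ exactly $5/\delta_i=5K2^{-i}$ times. This raises the exponent from $q_i$ to $q_{i+1}$, and the costs telescope:

$$\big\|S^{5K2^{-i}}\big\|_{q_i\to q_{i+1}}\le\exp\big(5(t_i+\kappa)/q_i\big).$$

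By Lemma A.3(3), one further application of $S$ maps $L^{q_I}$ to $L^\infty$ at cost $\exp(5(t_I+\kappa)/q_I)$. The total number of applications is some $m\le10K$, and

$$\|S^m\|_{2\to\infty}\le\exp\Big(\sum_{i\ge0}\frac{5(16^iK+\kappa)}{2\cdot32^i}\Big)\le e^{5(K+\kappa)}.$$

On a probability space, the $2\to\infty$ norm bounds the Hilbert–Schmidt norm. Hence $N4^{-m}\le e^{10(K+\kappa)}$, which gives the claim. ∎

*Proof of Theorem 3.* Apply Lemma A.4 to each component, and then Lemma A.1. The bound follows from $L=2(N+1)^2$ and $K\le2\chi(30/\varepsilon)^{4/3}$. ∎

### A.3 Proof of Theorem 4

By Lemma A.1 it suffices to treat one component. The class of gates is invariant under translations and rotations. We may therefore assume $z_i=\sigma_ig_i$, with $g$ standard Gaussian and $\sum_i\sigma_i^2\le1$.

Expand an admissible $u$ in normalized Hermite polynomials of $g$, with coefficients $\hat u_\alpha$. By (2) and (3),

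$$\sum_\alpha\alpha_i\|\hat u_\alpha\|^2=\mathbb E\|\partial_{g_i}u\|^2\le\tfrac14\sigma_i^2\,\mathbb EH_{ii}.$$

Integration by parts gives $\sum_i\sigma_i\mathbb EH_{ii}=\mathbb E\langle g,\nabla F(z)\rangle\le\tau\sqrt{2\log l}$. Together with $\operatorname{tr}H\le\tau^2$, this yields

$$\sum_\alpha\Big(\sum_i\frac{\alpha_i}{\sigma_i}\Big)\|\hat u_\alpha\|^2\le\tau\sqrt{\log l},\qquad\sum_\alpha\Big(\sum_i\frac{\alpha_i}{\sigma_i^2}\Big)\|\hat u_\alpha\|^2\le\tau^2 .$$

Put $X_1=\tau\sqrt{\log l}/\eta^2$ and $X_2=\tau^2/\eta^2$. For either $r\in\{1,2\}$, the Hermite polynomials indexed by $\mathcal A_r=\{\alpha:\sum_i\alpha_i\sigma_i^{-r}\le X_r\}$ span an $\eta$-accurate subspace.

For every $\beta>0$,

$$|\mathcal A_r|\le e^{\beta X_r}\prod_i\big(1-e^{-\beta/\sigma_i^r}\big)^{-1}.$$

Use $-\log(1-e^{-x})\le1/(e^x-1)\le\min\{2/x^2,1/x\}$. The choices $\beta=X_1^{-1/3}$ and $\beta=X_2^{-1/2}$ give $\log|\mathcal A_1|\le3X_1^{2/3}$ and $\log|\mathcal A_2|\le2X_2^{1/2}$. The smaller of these bounds is at most $3\chi\eta^{-4/3}$.

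Both index sets are downward closed, so they can be enumerated in time polynomial in $d$ and their size. The Hermite polynomials and the posterior probabilities of the components are explicit. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 5

Take $f=\sum_jc_j\langle w_j,\phi\rangle\in\mathcal G$ and the matrix $\Lambda$ from (U2). The vectors $W_i=\sum_j\Lambda_{ji}w_j$ satisfy $\sum_i\|W_i\|_{(p)}^2\le D$. Their predictor differs from $f$ by at most $\|c-\Lambda a\|_1$ at each point. Its risk is therefore at most $\mathcal E(f)+\varepsilon$.

By [16, Theorem 8], the empirical Rademacher complexity of the class in Problem 1 is at most

$$\frac1n\Big(D\gamma_p(M)\sum_{r,i}a_i(z_r)^2\Big)^{1/2}\le\sqrt{D\gamma_p(M)/n}.$$

The partition does not depend on the sample. By symmetrization and contraction, the expected excess risk of $\hat f$ within this class is at most twice that quantity. Finally, $2\sqrt{21}\le10$. ∎

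### A.5 Proof of Theorem 6

We build a sign mixture that changes under rotations by an angle of order $d^{-1/2}$. We then show that no small subspace approximates all its rotated copies.

**Step 1: the gate.** Put

$$h=\min\{\log l,\tau/100\},\qquad d=\big\lfloor(\tau^2h/3600)^{1/3}\big\rfloor .$$

For large $\tau_0$, we have $1\le h\le d\le\tau/70$, the dimension $d$ exceeds any given constant, and $d=\Theta(\chi)$. Let

$$\omega=4\sqrt d,\qquad m_*=\lceil\omega/\sqrt h\rceil,\qquad\pi_0=e^{-h/2}/\sqrt h,\qquad n_0=\lceil1/(4\pi_0)\rceil .$$

Then $m_*\le5\sqrt{d/h}$ and $n_0\le1/\pi_0$.

Draw independent standard Gaussian vectors $w_1,\dots,w_{n_0}$, and put $\xi_i(z)=\langle w_i,z\rangle-\sqrt h$. The gate has one cell with logit $0$, and cells $(i,m)$ with logits

$$m\omega\xi_i(z)-m^2/2,\qquad1\le i\le n_0,\quad1\le m\le m_* .$$

For every $i$, we also denote the first cell by $(i,0)$. The number of cells is at most $6\sqrt d\,e^{h/2}\le\sqrt{\tau l}\le l$. If all $\|w_i\|\le3\sqrt d$, the slopes have norm at most $60d^{3/2}/\sqrt h\le\tau$. This condition fails with probability at most $n_0e^{-2d}$, which tends to zero as $d\to\infty$.

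**Step 2: two cells share the point with constant probability.** Fix $z$ with $1-1/d\le\|z\|^2\le1$. Such points have $P$-measure at least $1-e^{-1/2}$. The variables $\xi_i(z)$ are i.i.d., and their density $f_\xi$ satisfies

$$f_\xi(v)\le e^{-h/2-\sqrt h\,v}\quad(v\in\mathbb R),\qquad f_\xi(v)\ge c_1e^{-h/2}\quad(0\le v\le h^{-1/2}),$$

with $c_1=e^{-4}/\sqrt{2\pi}$. The second bound uses $(v+\sqrt h)^2/\|z\|^2\le(h+3)(1+2/d)\le h+8$. Since $\omega\ge4\sqrt h$, it follows that

$$\mathbb E\min\{1,e^{\omega\xi_i}\}\le\tfrac43\pi_0,\qquad\Pr(0\le\xi_i\le h^{-1/2})\ge c_1\pi_0 .$$

Let $w_i^\perp$ be the component of $w_i$ orthogonal to $z$. Let $E_i$ be the event

$$0\le\xi_i\le h^{-1/2},\qquad\sum_{i'\ne i}\min\{1,e^{\omega\xi_{i'}}\}<1,\qquad\|w_i^\perp\|^2\ge(d-1)/2 .$$

These three conditions are independent. The second has probability at least $2/3$ by Markov's inequality, and the third has probability at least $1/2$. The events $E_i$ are disjoint, so their union has probability at least $c_1/12$.

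On $E_i$, put $v=\omega\xi_i\in[0,m_*]$. Cell $(i,m)$ has unnormalized weight $e^{v^2/2}e^{-(m-v)^2/2}$. These weights sum to at most $4e^{v^2/2}$ over $0\le m\le m_*$. All other cells together have weight at most

$$\sum_{i'\ne i}e^{\omega\xi_{i'}}\sum_{m\ge1}e^{-m^2/2}\le1 .$$

Choose $0\le m<m_*$ with $m\le v\le m+1$. Both $(i,m)$ and $(i,m+1)$ then have membership at least $e^{-1/2}/5>0.12$.

**Step 3: sensitivity.** Let $z'=\cos\vartheta\,z+\sin\vartheta\,\|z\|\,b$, where $\vartheta=\arcsin(1/\omega)$ and $b$ is a uniform unit vector orthogonal to $z$. Passing from $z$ to $z'$ changes the log-ratio of the two memberships by

$$\omega\langle w_i,z'-z\rangle=\omega(\cos\vartheta-1)\langle w_i,z\rangle+\|z\|\langle w_i^\perp,b\rangle .$$

The first term does not depend on $b$. The variable $\langle w_i^\perp,b\rangle$ is symmetric and has variance at least $1/2$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, the total change has absolute value at least $1/3$ with probability at least $1/24$.

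If both memberships moved by less than $0.01$, the log-ratio would move by at most $\log(13/11)<1/3$. Hence $\mathbb E\|c(z)-c(z')\|_2^2$ is bounded below by a positive absolute constant. The expectation is over the vectors $w_i$, $z\sim P$ and $b$.

The integrand is at most $2$. For large $d$ we may therefore fix the $w_i$ so that the gate lies in $\mathcal C(\tau,l)$ and half of this lower bound remains. Averaging over random signs $v_j$ then gives a sign mixture $f$ with

$$\tfrac12\mathbb E(f(z)-f(z'))^2\ge\alpha\tag{5}$$

for an absolute constant $\alpha\in(0,\frac12]$.

**Step 4: counting dimensions.** Write $f=\sum_mf_m$, where on each sphere around the origin $f_m$ belongs to the space $\mathcal H_m$ of spherical harmonics of degree $m$. By the Funk–Hecke formula, the left-hand side of (5) equals

$$\sum_m\big(1-P_m(\cos\vartheta)\big)\|f_m\|^2,$$

where $P_m$ is the Gegenbauer polynomial normalized by $P_m(1)=1$. On $[-1,1]$ we have $|P_m|\le1$ and $|P_m'|\le m(m+d-2)/(d-1)$. For $m\le\alpha d$ this gives $1-P_m(\cos\vartheta)\le2m/\omega^2\le\alpha/8$. Since $\|f\|\le1$, the function $f_>=\sum_{m>\alpha d}f_m$ satisfies $\|f_>\|^2\ge\alpha/4$.

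The dimension of $\mathcal H_m$ is nondecreasing in $m$, and multilinear monomials are harmonic. Hence for $m>\alpha d$,

$$\dim\mathcal H_m\ge\binom d{\lfloor\alpha d\rfloor}\ge2^{\lfloor\alpha d\rfloor}=:N_0 .$$

Let $u=f_>/\|f_>\|$, and let $O$ be a uniformly random orthogonal matrix. For any unit vector $\psi\in L^2(P)$, Schur orthogonality on the spheres and Cauchy–Schwarz in the radial variable give

$$\mathbb E_O\langle\psi,u\circ O\rangle^2\le\sum_{m>\alpha d}\frac{\|\psi_m\|^2\|u_m\|^2}{\dim\mathcal H_m}\le\frac1{N_0}.$$

Let $\Pi$ be the projection onto a subspace of dimension $L\le\alpha N_0/16$. Summing over an orthonormal basis of it, we find $O$ with $\|\Pi(u\circ O)\|\le\sqrt\alpha/4$. The rotated function $f\circ O$ is again a sign mixture with a gate in $\mathcal C(\tau,l)$. Pairing with $u\circ O$ shows

$$\|f\circ O-\Pi(f\circ O)\|\ge\|f_>\|-\|\Pi(u\circ O)\|\ge\sqrt\alpha/4 .$$

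Since $d=\Theta(\chi)$, the theorem follows with $\varepsilon_0=\sqrt\alpha/5$. ∎

### A.6 Proof of Proposition 7

**(a)** The functions $f_i=\tanh(\sqrt d\,z_i)$ are sign mixtures with gates in $\mathcal C(\tau,2)$. They are independent, centered and bounded by $1$, and $\mathbb Ef_i^2=1-\tanh1>0.238$.

For a cell $A$ of positive measure, let $m_A=\mathbb E[(f_i)_i\mid A]$. Jensen's inequality and Hoeffding's lemma give

$$P(A)e^{\|m_A\|^2}\le\mathbb E\exp\Big(\sum_im_{A,i}f_i\Big)\le e^{\|m_A\|^2/2}.$$

Hence $\sum_AP(A)\|m_A\|^2\le2\sum_AP(A)\log(1/P(A))\le2\log L$. By (U1), the partition explains variance at least $0.238-1/9>1/8$ of each $f_i$. So $2\log L\ge d/8$.

**(b)** Let $\deg f$ be the least degree of a polynomial that approximates a $\pm1$-valued Boolean function $f$ pointwise within $1/3$. We use two theorems of Sherstov.

- For every $\delta'>0$, there are DNF formulas $f$ on $t$ variables, of width $w=w(\delta')$, with $\deg f=\Omega(t^{1-\delta'})$ [26].
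- Consider all functions on $2t$ bits obtained by selecting one bit from each of $t$ pairs, negating some selected bits, and applying $f$. Any matrix that approximates their table of values entrywise within $0.12$ has rank at least $\big(\frac{1/3-0.12}{1.12}\big)^2\,2^{\deg f}$ [25].

Take $\delta'=\delta/3$ and $t=\lfloor\tau^2/\log^3\tau\rfloor$. Embed $x\in\{\pm1\}^{2t}$ as $z=x/\sqrt{2t}$. Each function above is a DNF of width $w$ with at most $l_0=(2t+1)^w$ terms.

Put $\beta=\log(100l_0)$. Give each term a cell with value $+1$ and logit $\beta(1-2\nu)$, where $\nu$ is its number of violated literals. Add one cell with value $-1$ and logit $0$. This sign mixture is within $0.02$ of the DNF on the cube. Its slopes have norm at most $\beta\sqrt{2tw}\le\tau$ for large $\tau$.

By the minimax theorem, (U1) for every law on the cube implies uniform approximation of each such mixture within $0.1$ from the span of $a$. Hence $L\ge2^{\deg f}/30\ge\exp(\tau^{2-\delta})$ for large $\tau$. ∎

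### A.7 Proof of Theorem 8

Given samples $(g,\zeta)$, run the learner on $z=g/\sqrt d$ and $y=\cos\zeta$. Clip its predictions to $[-1,1]$, which cannot increase the risk. In the independent case, every predictor has risk at least $\mathbb E|\cos\zeta|=2/\pi>0.63$.

In the other case, put $\omega=\sqrt{8\pi d}$, $v=50\omega\langle w,g\rangle$ and $m_*=\lceil150\omega\rceil$. For integers $|m|\le m_*$, take a cell with logit $mv-m^2/2$ and value $\cos(m/50)$. There are $O(\sqrt d)$ cells, and their slopes with respect to $z$ have norm $O(d^{3/2})$. So the gate lies in $\mathcal C(\tau,l)$ for a suitable $C$.

The memberships are proportional to $e^{-(m-v)^2/2}$. If $|\langle w,g\rangle|\le3$, then $|v|\le m_*$ and

$$\sum_mc_m|m-v|\le e^{1/8}\sum_{m\in\mathbb Z}|m-v|e^{-(m-v)^2/2}\le4 .$$

At such points the mixture is within $4/50$ of $\cos(\omega\langle w,g\rangle)$. Its risk is therefore at most $0.08+2\Pr(|\langle w,g\rangle|>3)+\mathbb E|e|<0.2$.

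With probability at least $2/3$, the learner thus has risk at most $0.4$. Estimate the risk on $1000$ fresh samples and compare it with $0.52$. By Hoeffding's inequality, this test has advantage at least $1/2$. ∎
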